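\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\vertk}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\edist}{\stackrel{\mathcal D}{=}}

\title{The exact area distribution of the smallest ellipse enclosing a planar Gaussian sample}
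\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniels found in 1952 that the radius of the smallest circle enclosing $n$ independent standard normal points in the plane is distributed as the second largest of their norms. We prove that, for every $n\ge3$, the area of the smallest enclosing ellipse of such a sample is distributed as $\pi$ times the square of the third largest norm. By affine equivariance, this determines the law of the area for every nondegenerate bivariate normal distribution. For ellipses centred at the mean, the second largest norm appears instead. We deduce exact laws for the studentized area and for the area of the John ellipse of a uniformly random two-dimensional central section of a cube. The proofs combine quadrature formulas on the unit circle with Duistermaat--Heckman localization, which also accounts for Daniels' identity. For spherically symmetric planar samples in the Gumbel domain, the same method gives an infinite sequence of limit laws: enclosing curves of trigonometric degree $m$ lead to the limit law of the $(m+1)$th largest norm, and ellipses correspond to $m=2$.
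\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$, $n\ge3$, be independent random points in the plane with a common Lebesgue density. With probability one there is a unique ellipse of least area that contains them, their \emph{L\"owner ellipse}. We write $A_n$ for its area, $R_n$ for the radius of the smallest enclosing circle, and
\[
M_{n,1}\ge M_{n,2}\ge\cdots\ge M_{n,n}
\]
for the ordered Euclidean norms of the points. The L\"owner ellipse is the affine equivariant counterpart of the enclosing circle. It is a basic object in convex geometry \cite{john,ball} and computational geometry \cite{welzl}. In statistics it is used for optimal design and for trimming multivariate data \cite{titt,silv}.

Exact distributions of such quantities are rare. For standard normal points, Daniels \cite{dan} computed the joint density of the radius and the distance of the centre from the origin. On integrating it, he found that
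\begin{equation}\label{eq:daniels}
R_n\edist M_{n,2}.
\end{equation}
Henze and Klatt \cite{hk} recently obtained Poisson functional limit theorems for $R_n$ under spherical symmetry. They point out that \eqref{eq:daniels} seems to be the only known closed form for the law of $R_n$, and they use it to identify their planar limit in the Gumbel regime. Henze \cite{henze} added the limit law of the centre, again deriving the explicit planar Gumbel formulas from Daniels' calculation. One would like to know why an order statistic appears in \eqref{eq:daniels}, and whether this is peculiar to circles.

We show that it is not. Our main result is that, for standard normal points in the plane,
\begin{equation}\label{eq:main}
A_n\edist \pi M_{n,3}^2\qquad\text{for every }n\ge3.
\end{equation}
This is not a pathwise identity: $A_n$ is invariant under all area-preserving affine maps of the sample, whereas $M_{n,3}$ is not. Moreover, the L\"owner ellipse may be supported by three, four or five points, and \eqref{eq:main} emerges only when the three contributions are added. We know of no earlier formula for the law of $A_n$ in a Gaussian sample of size $n\ge4$. The exact laws of Campi and Garatti \cite{cg} for random convex programs are of a different kind. They concern the probability mass left uncovered by the solution, not the optimal value.

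The proof has two parts. First, the optimality condition says that the supporting points, mapped to the unit circle, are the nodes of a positive quadrature formula. The known description of these formulas \cite{jnt,peh} replaces $k$ supporting points by one angle and $k-3$ free points of the unit disc. Second, in these coordinates the three contributions turn out to be the three terms of a single differential form, which is equivariantly closed with respect to rotations. By the localization principle of Duistermaat and Heckman \cite{dh}, Berline and Vergne \cite{bv}, and Atiyah and Bott \cite{ab}, its integral over all ellipses of a given area is determined at the only ellipse fixed by rotations, the centred disc. This is the source of the order statistic. Localization has been used for a different problem in geometric probability, that of branched polymers, by Brydges and Imbrie \cite{bi}. We include proofs of the facts about quadrature and localization that we need.

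Section~\ref{sec:results} states the exact laws and derives two consequences. Section~\ref{sec:support} describes the supporting configurations, and Section~\ref{sec:loc} contains the localization formula. The exact laws are proved in Section~\ref{sec:gauss}. In Section~\ref{sec:gumbel} we show that, in the planar Gumbel limit, \eqref{eq:daniels} and \eqref{eq:main} become the first two members of an infinite sequence of identities. Some questions are listed in Section~\ref{sec:open}.

We identify $\RR^2$ with $\CC$ and write $\DD$ for the open unit disc, $\TT$ for the unit circle and $\D^2w$ for planar Lebesgue measure. Ellipses are closed convex sets. Equality and convergence in distribution are written $\edist$ and $\vertk$.

\section{The exact laws and their implications}\label{sec:results}

If $X$ is standard normal in the plane, then $|X|^2/2$ is standard exponential. Hence \eqref{eq:main} is equivalent to the standard normal case of the following statement.

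\begin{theorem}[Area of the L\"owner ellipse]\label{thm:main}
Let $n\ge3$, and let $X_1,\ldots,X_n$ be i.i.d.\ bivariate normal with arbitrary mean and nonsingular covariance matrix $\Sigma$. Then
\[
\PP\left(\frac{A_n}{2\pi\sqrt{\det\Sigma}}\le t\right)
=\sum_{j=0}^{2}\binom nj\E^{-jt}(1-\E^{-t})^{n-j},\qquad t\ge0.
\]
\end{theorem}

\begin{theorem}[Prescribed centre]\label{thm:centred}
Let $n\ge2$, and let $X_1,\ldots,X_n$ be i.i.d.\ bivariate normal with mean zero and nonsingular covariance matrix $\Sigma$. Let $A_n^0$ be the least area of an ellipse centred at the origin that contains the sample. Then
\[
\PP\left(\frac{A_n^0}{2\pi\sqrt{\det\Sigma}}\le t\right)
=(1-\E^{-t})^n+n\E^{-t}(1-\E^{-t})^{n-1},\qquad t\ge0.
\]
\end{theorem}

Let $E_1,E_2,\ldots$ be independent standard exponential variables. By R\'enyi's representation of exponential order statistics \cite{renyi}, the theorems say that
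\begin{equation}\label{eq:renyi}
\frac{A_n}{2\pi\sqrt{\det\Sigma}}\edist\sum_{j=3}^n\frac{E_j}{j},
\qquad
\frac{A_n^0}{2\pi\sqrt{\det\Sigma}}\edist\sum_{j=2}^n\frac{E_j}{j}.
\end{equation}
In particular,
\[
\mathbb E A_n=2\pi\sqrt{\det\Sigma}\,\sum_{j=3}^n\frac1j,
\qquad
\operatorname{Var}A_n=4\pi^2\det\Sigma\,\sum_{j=3}^n\frac1{j^2}.
\]

The law remains explicit when $\Sigma$ is estimated. Put
\[
S_n:=\sum_{j=1}^n(X_j-\overline X_n)(X_j-\overline X_n)^{\top},
\qquad
W_n:=\frac{A_n}{2\pi\sqrt{\det S_n}},
\]
where $\overline X_n$ is the sample mean. The statistic $W_n$ is an affine invariant, bivariate version of the ratio of range to standard deviation \cite{dhp}. The next result gives its exact null distribution in a test of bivariate normality.

\begin{corollary}\label{cor:student}
Under the assumptions of Theorem~\ref{thm:main}, and for $n\ge4$,
\[
\PP(W_n>x)=\sum_{j=3}^n(-1)^{j-3}\binom{j-1}{2}\binom nj(1-jx)_+^{\,n-3},\qquad x\ge0.
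\]
For example, $W_4$ is uniformly distributed on $[1/4,1/3]$.
\end{corollary}

\begin{proof}
The law of $W_n$ does not depend on the parameters, so $W_n$ is independent of $S_n$ by Basu's theorem. Let $\Sigma$ be the identity matrix. Then $\det S_n$ is distributed as a product of independent $\chi^2_{n-1}$ and $\chi^2_{n-2}$ variables. By the duplication formula for the gamma function, $\sqrt{\det S_n}\edist\Gamma:=E_3+\cdots+E_n$.

The vector $(E_3,\ldots,E_n)/\Gamma$ is uniform on the standard simplex and independent of $\Gamma$. Put $W':=\Gamma^{-1}\sum_{j=3}^nE_j/j$. By \eqref{eq:renyi}, $W_n\sqrt{\det S_n}\edist W'\Gamma$, with independent factors on both sides. Thus $W_n$ has the same moments as the bounded variable $W'$, and $W_n\edist W'$. The divided-difference formula for a linear function on a simplex \cite{cs} gives
\[
\PP(W'>x)=\sum_{j=3}^n(1-jx)_+^{\,n-3}\prod_{\substack{3\le l\le n\\ l\ne j}}\frac{l}{l-j},
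\]
and the product equals $(-1)^{j-3}\binom{j-1}2\binom nj$.
\end{proof}

Ivanov \cite{iv} showed that the largest ellipse in a two-dimensional central section of $[-1,1]^n$, its John ellipse, has area at most $\pi n/2$, and that this bound is sharp. For a random section we obtain the whole distribution.

\begin{corollary}\label{cor:cube}
Let $F$ be a uniformly distributed two-dimensional linear subspace of $\RR^n$, $n\ge3$, and let $I_n$ be the area of the John ellipse of $[-1,1]^n\cap F$. Then
\[
\PP(I_n\le\pi y)=\sum_{j=2}^n(-1)^j(j-1)\binom nj\Bigl(1-\frac{j}{2y}\Bigr)_+^{n-2},\qquad y>0.
\]
\end{corollary}

\begin{proof}
Take a standard normal sample, and put $S:=\sum_jX_jX_j^\top$ and $Y_j:=S^{-1/2}X_j$. The map $x\mapsto(x^\top Y_j)_{j\le n}$ is an isometry of $\RR^2$ onto a uniformly distributed subspace $F$. It identifies the section with the polar body of the convex hull of the points $\pm Y_j$. The areas of a centred ellipse and of its polar have product $\pi^2$. Therefore
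\[
\frac{\pi}{2I_n}=\frac{A_n^0}{2\pi\sqrt{\det S}}.
\]
Now repeat the preceding proof in the centred normal model, using the second identity in \eqref{eq:renyi} and $\sqrt{\det S}\edist E_2+\cdots+E_n$. The product over $2\le l\le n$, $l\neq j$, of $l/(l-j)$ equals $(-1)^j(j-1)\binom nj$.
\end{proof}

\section{Supporting configurations}\label{sec:support}

\subsection{Balanced points on the circle}

Let $m\ge1$. We call $u=(u_1,\ldots,u_k)\in\TT^k$ \emph{$m$-balanced} if its entries are distinct and there are weights $\lambda_j>0$ with
\[
\sum_{j=1}^k\lambda_j=1,\qquad \sum_{j=1}^k\lambda_ju_j^l=0\quad(1\le l\le m).
\]
Let $\cQ_{m,k}$ be the set of these tuples. We write $e_l$ for the $l$th elementary symmetric function, $\Delta(u):=\prod_{j<l}(u_l-u_j)$, and $\D\theta:=\prod_j\D\arg u_j$. For $z\in\CC^m$ put
\[
P_z(w):=\re\sum_{l=1}^mz_lw^l,\qquad w\in\CC.
\]
The following lemma is a special case of the theory of positive quadrature on the circle; see \cite{jnt,peh}.

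\begin{lemma}\label{lem:quad}
The set $\cQ_{m,k}$ is empty for $k\le m$. Let $k=m+1+r$ with $0\le r\le m$. The equation
\begin{equation}\label{eq:nodes}
\prod_{j=1}^k(w-u_j)=w^{m+1}\prod_{l=1}^r(w-\zeta_l)-\E^{\I\phi}\prod_{l=1}^r(1-\bar\zeta_lw)
\end{equation}
defines a bijection between tuples $u\in\cQ_{m,k}$ and pairs $(\zeta,\phi)\in\DD^r\times[0,2\pi)$, where $u$ and $\zeta$ are taken up to order. Moreover, $e_l(u)=e_l(\zeta)$ for $1\le l\le m$, and
\begin{equation}\label{eq:sums}
\sum_{j=1}^kP_z(u_j)=\sum_{l=1}^rP_z(\zeta_l),\qquad z\in\CC^m.
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ be $m$-balanced, and put $F(w):=\sum_j\lambda_j/(1-\bar u_jw)$. This rational function has degree $k$. Its real part exceeds $1/2$ on $\DD$ and equals $1/2$ on $\TT$ away from the poles. Hence $B:=1-1/F$ satisfies $|B|<1$ on $\DD$ and $|B|=1$ on $\TT$, so it is a Blaschke product of degree $k$. Since $F(w)=1+O(w^{m+1})$ at the origin, we have $k\ge m+1$ and
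\begin{equation}\label{eq:blaschke}
B(w)=\E^{-\I\phi}w^{m+1}\prod_{l=1}^r\frac{w-\zeta_l}{1-\bar\zeta_lw}
\end{equation}
with $\zeta\in\DD^r$. The equations $B(u_j)=1$ give \eqref{eq:nodes}.

Conversely, define $B$ by \eqref{eq:blaschke}. On $\TT$ we have $wB'(w)/B(w)>0$, so $B=1$ has $k$ distinct solutions $u_j$, all on $\TT$. As $B(\infty)=\infty$, partial fractions give
\[
\frac1{1-B(w)}=\sum_{j=1}^k\frac{\lambda_j}{1-\bar u_jw},\qquad\lambda_j=\frac1{u_jB'(u_j)}>0.
\]
The left side is $1+O(w^{m+1})$, so $u$ is $m$-balanced.

The last term in \eqref{eq:nodes} has degree at most $k-m-1$. Hence $e_l(u)=e_l(\zeta)$ for $l\le m$. Since $r\le m$, the tuple $u$ determines $\zeta$ up to order, and the constant term determines $\phi$. Newton's identities yield \eqref{eq:sums}.
\end{proof}

For $m=1$ and $k=3$, the balanced tuples are the acute inscribed triangles, and $\zeta$ is the orthocentre.

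We shall use the standard relations
\begin{equation}\label{eq:esym}
\D e_1\wedge\cdots\wedge\D e_k=\pm\Delta(u)\,\D u_1\wedge\cdots\wedge\D u_k,
\qquad e_{k-l}=e_k\bar e_l\quad\text{on }\TT^k.
\end{equation}
The second one shows that $u\in\TT^{2m+1}$ is determined up to order by $e_1,\ldots,e_m$ and $e_{2m+1}$. By Lemma~\ref{lem:quad}, such a tuple is $m$-balanced if and only if $e_1,\ldots,e_m$ are the elementary symmetric functions of a point of $\DD^m$. In particular, $\cQ_{m,2m+1}$ is open in $\TT^{2m+1}$. In the same way,
\begin{equation}\label{eq:Q24}
\cQ_{2,4}=\{u\in\TT^4:\ |e_1|<1,\ e_2=0\}.
\end{equation}

\begin{lemma}\label{lem:jac}
Let $k=2m+1$.
\begin{itemize}
\item[(a)] For $u\in\TT^k$, the linear map $(t,z)\mapsto(t+P_z(u_j))_{j\le k}$ from $\RR\times\CC^m$ to $\RR^k$ has determinant of modulus $2^{-m}|\Delta(u)|$.
\item[(b)] For symmetric measurable $f\ge0$, with $u$ on the right given by \eqref{eq:nodes},
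\[
\int_{\cQ_{m,k}}f(u)\,2^{-m}|\Delta(u)|\,\D\theta
=\frac{k!}{m!}\int_{\DD^m}\int_0^{2\pi}f(u)\,|\Delta(\zeta)|^2\,\D\phi\,\D^{2m}\zeta .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Replacing the columns $\re u_j^l$, $\im u_j^l$ by $u_j^l$, $u_j^{-l}$ doubles the modulus of the determinant for each $l$. The result is a Vandermonde determinant up to a factor of modulus one, which proves (a).

By \eqref{eq:esym}, $|\Delta(u)|\,\D\theta=2^m\,\D^2e_1\cdots\D^2e_m\,\D\arg e_k$, and $e_k=\E^{\I\phi}$ by \eqref{eq:nodes}. The map $u\mapsto(e_1,\ldots,e_m,e_k)$ is $k!$-to-one. The map $\zeta\mapsto(e_1,\ldots,e_m)$ is $m!$-to-one almost everywhere and has real Jacobian $|\Delta(\zeta)|^2$. This gives (b).
\end{proof}

\subsection{A change of variables for the L\"owner ellipse}

We use John's theorem in the following form \cite{john,ball}. A finite planar set that is not contained in a line has a unique enclosing ellipse of least area. If the set lies in $\overline\DD$, this ellipse is $\overline\DD$ if and only if the set contains unit vectors $u_j$ such that $\sum c_ju_j=0$ and $\sum c_ju_ju_j^\top$ is the identity matrix for some $c_j>0$. In complex notation, this says that the set contains a $2$-balanced tuple. By Carath\'eodory's theorem in $\RR^4$ and Lemma~\ref{lem:quad}, the tuple can be chosen of length $k\in\{3,4,5\}$.

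For $b,c\in\CC$ put
\[
a:=\sqrt{1+|b|^2},\qquad Lw:=aw+b\bar w,\qquad g(w):=c+Lw.
\]
The maps $L$ are the symmetric positive definite maps of determinant one. Hence every ellipse is of the form $\sqrt{2t}\,g(\overline\DD)$ for a unique $(t,b,c)\in(0,\infty)\times\CC^2$, and its area is $2\pi t$. Since $L^{-1}v=av-b\bar v$, the differential of $g(w)$ with respect to $(b,c)$ satisfies
\begin{equation}\label{eq:frame}
\vartheta:=L^{-1}\D g(w)=\gamma+\I w\alpha+\bar w\beta,
\end{equation}
where
\[
\gamma:=a\,\D c-b\,\D\bar c,\qquad\beta:=a\,\D b-b\,\D a,\qquad\alpha:=\im(\bar b\,\D b).
\]
The map $\D c\mapsto\gamma$ is $L^{-1}$. The map $\D b\mapsto\beta$ multiplies by $1/a$ in the direction of $b$ and by $a$ in the orthogonal direction. Both have determinant one, that is,
\begin{equation}\label{eq:unimod}
\gamma\wedge\bar\gamma=\D c\wedge\D\bar c,\qquad\beta\wedge\bar\beta=\D b\wedge\D\bar b.
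\end{equation}

Let $\Omega_k\subset\CC^k$ be the set of tuples
\begin{equation}\label{eq:param}
x=\sqrt{2t}\,\bigl(g(u_1),\ldots,g(u_k)\bigr),\qquad t>0,\quad b,c\in\CC,\quad u\in\cQ_{2,k}.
\end{equation}
The L\"owner ellipse of such a tuple is $\sqrt{2t}\,g(\overline\DD)$, so $x$ determines $(t,b,c,u)$.

\begin{proposition}\label{prop:BP}
Let $k\in\{3,4,5\}$, and let $f\ge0$ be a symmetric measurable function on $\CC^k$. Then
\[
\int_{\Omega_k}f(x)\,\D^{2k}x=\int_0^\infty\!\int_{\CC^2}\int_{\DD^{k-3}}\int_0^{2\pi}
f(x)\,(2t)^{k-1}J_k(\zeta)\,\D\phi\,\D^{2(k-3)}\zeta\,\D^2b\,\D^2c\,\D t,
\]
where $x$ is given by \eqref{eq:param} and \eqref{eq:nodes} with $m=2$, and
\[
J_3=54,\qquad J_4(\zeta)=48\,(2+|\zeta|^2),\qquad J_5(\zeta_1,\zeta_2)=60\,|\zeta_1-\zeta_2|^2 .
\]
\end{proposition}

\begin{proof}
Formula \eqref{eq:param} is a smooth injective map on a manifold of dimension $2k$, and we compute its Jacobian. Apply $(2t)^{-1/2}L^{-1}$ to each component of the differential. This extracts a factor $(2t)^k$ and leaves the components
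\[
\delta L^{-1}c+\delta u_j+\gamma+\I\alpha u_j+\beta\bar u_j+\dot u_j,
\]
where $\delta:=\D t/(2t)$ and $\dot u$ is tangent to $\cQ_{2,k}$. The first term can be absorbed into $\gamma$. Since $\cQ_{2,k}$ is rotation invariant, $\I\alpha u$ can be absorbed into $\dot u$. Both substitutions have determinant one. In view of \eqref{eq:unimod}, the Jacobian is therefore $(2t)^{k-1}$ times that of
\[
\Lambda:(\delta,\beta,\gamma,\dot u)\mapsto(\gamma+\delta u_j+\beta\bar u_j+\dot u_j)_{j\le k},
\]
where now $(\delta,\beta,\gamma)\in\RR\times\CC^2$. The radial part of the $j$th component is $\nu(u_j)$, with
\[
\nu(v):=\delta+\re(\bar\gamma v+\bar\beta v^2),\qquad v\in\TT.
\]

\emph{The case $k=5$.} Here $\dot u$ ranges over all angular displacements. By Lemma~\ref{lem:jac}(a), the Jacobian of $\Lambda$ with respect to $\D\theta$ is $|\Delta(u)|/4$. Lemma~\ref{lem:jac}(b) gives $J_5$.

\emph{The case $k=3$.} The $u_j$ are the cube roots of $\E^{\I\phi}$, so $\dot u_j=\I u_j\dot\phi/3$. Thus $\Lambda$ is complex linear in $(\gamma,\delta+\I\dot\phi/3,\beta)$, with orthogonal columns of length $\sqrt3$. Its Jacobian with respect to $\D\phi$ is $27/3$. There are $3!$ orderings of the roots, and so $J_3=54$.

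\emph{The case $k=4$.} Choose a local branch of $\sqrt{e_4}$ on $\TT^4$. By \eqref{eq:esym}, the function $\kappa:=e_2/\sqrt{e_4}$ is real, and $(e_1,\kappa,\arg e_4)$ are local coordinates with
\[
\D\theta=\frac{2}{|\Delta(u)|}\,\D^2e_1\,\D\kappa\,\D\arg e_4 .
\]
By \eqref{eq:Q24} and \eqref{eq:nodes}, the set $\cQ_{2,4}$ is locally given by $\kappa=0$, and there $e_1=\zeta$ and $e_4=-\E^{\I\phi}$. The Jacobian of $\Lambda$ with respect to $\D^2\zeta\,\D\phi$ is therefore
\begin{equation}\label{eq:jac4}
\frac2{|\Delta(u)|}\,\bigl|\det\bigl(\nu(u_1),\ldots,\nu(u_4),\dot\kappa\bigr)\bigr| .
\end{equation}
Here the five entries are linear functionals of $(\delta,\beta,\gamma)$, and $\dot\kappa$ is the change of $\kappa$ caused by the angular parts of $\gamma+\delta u_j+\beta\bar u_j$.

Put $\beta_*:=\sqrt{e_4}$, and let $Y$ be the vector $(\delta,\beta,\gamma)=(0,\beta_*,-\bar\zeta\beta_*)$. At $Y$ we have
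\[
2v^2\nu(v)=\bar\beta_*\bigl(v^4-\zeta v^3-e_4\bar\zeta v+e_4\bigr)=\bar\beta_*\prod_{j=1}^4(v-u_j).
\]
So the four functionals $\nu(u_j)$ vanish at $Y$. Consequently, as a function of a fifth functional $\ell$, the determinant $\det(\nu(u_1),\ldots,\nu(u_4),\ell)$ is a constant multiple of $\ell(Y)$. Taking $\ell=\nu(v)$ for a fifth point $v\in\TT$ and using Lemma~\ref{lem:jac}(a), we find that the constant has modulus $|\Delta(u)|/2$. Hence \eqref{eq:jac4} equals $|\dot\kappa(Y)|$.

The vector $Y$ moves $u_j$ along $\TT$ with velocity $\beta_*(\bar u_j-\bar\zeta)$. Since $\partial e_2/\partial u_j=\zeta-u_j$ and $\sum_ju_j=\zeta$,
\[
\dot e_2=-\beta_*\sum_{j=1}^4|u_j-\zeta|^2=-\beta_*\bigl(4+2|\zeta|^2\bigr).
\]
As $e_2=0$, we get $|\dot\kappa(Y)|=4+2|\zeta|^2$. Multiplying by the $4!$ orderings gives $J_4$.
\end{proof}

\section{A localization formula}\label{sec:loc}

Fix $q_1,\ldots,q_m>0$. On differential forms on $\CC^m$, let $\iota$ be contraction with the rotation field $\dot z_l=-2\I q_lz_l$. Thus $\iota$ is the antiderivation that vanishes on functions and satisfies
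\[
\iota\,\D z_l=-2\I q_lz_l,\qquad\iota\,\D\bar z_l=2\I q_l\bar z_l .
\]
A sum $\cA=\cA_0+\cA_2+\cdots+\cA_{2m}$ of smooth forms of even degrees is called \emph{equivariantly closed} if $(\D+\iota)\cA=0$. Because $\D+\iota$ is an antiderivation, products and exponentials of such sums are again equivariantly closed. The basic example is $\sigma-Q$, where
\[
\sigma:=\frac\I2\sum_{l=1}^m\D z_l\wedge\D\bar z_l,\qquad Q(z):=\sum_{l=1}^mq_l|z_l|^2 ,
\]
since $\D\sigma=0$ and $\iota\sigma=\D Q$.

The next lemma is the flat case of the localization theorem \cite{dh,bv,ab}. We give the usual deformation proof; compare \cite[Chapter~7]{bgv}.

\begin{lemma}\label{lem:loc}
Let $\cA$ be equivariantly closed, with coefficients that decay faster than every power of $|z|$. Then
\[
\int_{\CC^m}\cA_{2m}=\cA_0(0)\prod_{l=1}^m\frac{\pi}{q_l}.
\]
\end{lemma}

\begin{proof}
The one-form $\xi:=\frac12\sum_l\im(\bar z_l\,\D z_l)$ satisfies $(\D+\iota)\xi=\sigma-Q$. For $y\ge0$, let $I(y)$ be the integral of the part of degree $2m$ of $\E^{y(\sigma-Q)}\cA$. We have
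\[
\frac{\partial}{\partial y}\,\E^{y(\sigma-Q)}\cA=(\D+\iota)\bigl(\xi\wedge\E^{y(\sigma-Q)}\cA\bigr).
\]
The part of degree $2m$ on the right is the exterior derivative of a form with rapidly decaying coefficients. Stokes' theorem on large balls gives $I'(y)=0$. On the other hand,
\[
I(y)=\sum_{j=0}^m\frac{y^j}{j!}\int_{\CC^m}\E^{-yQ}\sigma^j\wedge\cA_{2m-2j}.
\]
Substitute $z/\sqrt y$ for $z$ and let $y\to\infty$. The terms with $j<m$ tend to zero. The last term tends to $\cA_0(0)\int\E^{-Q}\,\D^{2m}z$, which is the asserted value.
\end{proof}

\section{The Gaussian case}\label{sec:gauss}

By affine equivariance it suffices to prove Theorems~\ref{thm:main} and~\ref{thm:centred} for standard normal points, which we assume in this section.

\subsection{The density of the ellipse}

The normal density at $\sqrt{2t}\,g(w)$ is $\E^{-h(w)}/(2\pi)$, where $h(w):=t|g(w)|^2$. Put
\[
\tau:=t(1+2|b|^2),\qquad H:=\tau+t|c|^2 .
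\]
Expanding $|g(w)|^2$ shows that the harmonic function which agrees with $h$ on $\TT$ is
\begin{equation}\label{eq:htilde}
\tilde h(w):=h(w)+\tau(1-|w|^2)=H+2t\re\bigl[(a\bar c+\bar bc)w+a\bar bw^2\bigr].
\end{equation}
We define a number $p$ and a measure $\mu$ on $\DD$, both depending on $(t,b,c)$, by
\[
p:=\frac t\pi\int_\DD\E^{-h(w)}\,\D^2w,\qquad\mu(\D w):=\frac t\pi\,\E^{-\tilde h(w)}\,\D^2w .
\]
Thus $p$ is the normal probability of the ellipse $\sqrt{2t}\,g(\overline\DD)$.

\begin{proposition}\label{prop:density}
For $n\ge3$, the parameters $(t,b,c)$ of the L\"owner ellipse of the sample have the density
\begin{equation}\label{eq:density}
\begin{split}
\frac{6t^2}{\pi^2}\binom n3\E^{-3H}\Bigl[\,9p^{n-3}
&+(n-3)\,p^{n-4}\int(4+2|w|^2)\,\mu(\D w)\\
&+\binom{n-3}2p^{n-5}\iint|w-w'|^2\,\mu(\D w)\,\mu(\D w')\Bigr].
\end{split}
\end{equation}
The three terms correspond to three, four and five supporting points.
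\end{proposition}

\begin{proof}
Call an index set $I$ of size $k\in\{3,4,5\}$ a basis if $(X_j)_{j\in I}\in\Omega_k$ and the L\"owner ellipse of these points contains the sample. By John's theorem a basis exists almost surely, and its ellipse is the L\"owner ellipse of the sample. By independence, almost surely no point $X_l$ with $l\notin I$ lies on the boundary of the L\"owner ellipse of $(X_j)_{j\in I}$. A basis therefore consists of all the sample points on the boundary, and is unique.

We may thus sum over $I$ and apply Proposition~\ref{prop:BP}. The points outside $I$ contribute the factor $p^{n-k}$. By \eqref{eq:sums} and \eqref{eq:htilde},
\[
\sum_{j=1}^kh(u_j)=3H+\sum_{l=1}^{k-3}\tilde h(\zeta_l),
\]
which does not depend on $\phi$. The contribution of bases of size $k$ is hence
\[
\binom nk\frac{t^2}{\pi^2}\,\E^{-3H}p^{n-k}\int J_k\,\D\mu^{\otimes(k-3)}.
\]
Now use $4\binom n4=(n-3)\binom n3$ and $10\binom n5=\binom{n-3}2\binom n3$.
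\end{proof}

\subsection{An equivariantly closed extension of the covered mass}

Fix $t>0$. We apply Section~\ref{sec:loc} with $(z_1,z_2)=(c,b)$ and $(q_1,q_2)=(t,2t)$. The flow of the corresponding vector field rotates the ellipse about the origin. All forms below live on the $(c,b)$-space, and $w\in\DD$ is a parameter. Subscripts $w$ and $\bar w$ denote Wirtinger derivatives. Put
\[
\sigma_1:=\frac\I2\gamma\wedge\bar\gamma,\qquad\sigma_2:=\frac\I2\beta\wedge\bar\beta,\qquad\vol:=\sigma_1\wedge\sigma_2 .
\]
By \eqref{eq:unimod}, $\sigma=\sigma_1+\sigma_2$, and $\vol$ is the Lebesgue volume form. Also $\iota\sigma_2=\D\tau$. Since $H=t+Q$, the form $\sigma-H$ is equivariantly closed. Define
\[
\eta:=\gamma+\bar w\beta,\qquad\chi(w):=\frac\I2\,\eta\wedge\bar\eta,
\]
and
\[
\omega:=\int\chi(w)\,\mu(\D w),\qquad\Theta:=\int(1-|w|^2)\,\mu(\D w)\cdot\vol .
\]

\begin{lemma}\label{lem:closed}
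The form $p+\omega+\Theta$ is equivariantly closed. That is, $\D p=-\iota\omega$ and $\D\omega=-\iota\Theta$.
\end{lemma}

\begin{proof}
We have $\iota\gamma=-2\I t(ac+b\bar c)$ and $\iota\beta=-4\I tab$. Comparison with \eqref{eq:htilde} gives $\iota\eta=-2\I\tilde h_{\bar w}$, and so
\begin{equation}\label{eq:iotachi}
\iota\chi=\tilde h_w\,\eta+\tilde h_{\bar w}\,\bar\eta .
\end{equation}

Next we compute exterior derivatives. Differentiating the relation $\D g=L\vartheta$ from \eqref{eq:frame} gives $\D\vartheta=-\I\alpha\wedge\vartheta-\beta\wedge\bar\vartheta$. The constant term and the coefficient of $\bar w$ read
\begin{equation}\label{eq:structure}
\D\gamma=-\I\alpha\wedge\gamma-\beta\wedge\bar\gamma,\qquad\D\beta=-2\I\alpha\wedge\beta .
\end{equation}
Let $\partial_\theta:=\I(w\partial_w-\bar w\partial_{\bar w})$ be the angular derivative in the parameter, and put $\nabla:=\D-\alpha\wedge\partial_\theta$. This is an antiderivation. Angular derivatives integrate to zero over $\DD$, so
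\[
\D\int_\DD F\,\D^2w=\int_\DD\nabla F\,\D^2w
\]
for every smooth family of forms $F$. The chain rule gives $\D h=h_w\vartheta+h_{\bar w}\bar\vartheta$, whence
\begin{equation}\label{eq:nablah}
\nabla h=h_w\eta+h_{\bar w}\bar\eta,\qquad\nabla\tilde h=\nabla h+(1-|w|^2)\,\D\tau .
\end{equation}
From \eqref{eq:structure} we get $\nabla\eta=-\I\alpha\wedge\eta-\beta\wedge\bar\gamma$, and therefore
\begin{equation}\label{eq:nablachi}
\nabla\chi=\sigma_2\wedge(\bar w\gamma+w\bar\gamma).
\end{equation}

Since $\partial_w\eta=0$, the first formula in \eqref{eq:nablah} yields
\[
\D p=\frac t\pi\int_\DD\bigl[\partial_w(\E^{-h}\eta)+\partial_{\bar w}(\E^{-h}\bar\eta)\bigr]\,\D^2w .
\]
By the divergence theorem, the right side depends on $h$ only through its values on $\TT$. We may thus replace $h$ by $\tilde h$. Then \eqref{eq:iotachi} shows that $\D p=-\iota\omega$.

For the second identity, note that $\nabla h\wedge\chi=0$. By \eqref{eq:nablah} and \eqref{eq:nablachi},
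\[
\D\omega=\int\bigl[\sigma_2\wedge(\bar w\gamma+w\bar\gamma)-(1-|w|^2)\,\D\tau\wedge\chi\bigr]\,\mu(\D w).
\]
The integral of $\partial_w\bigl((1-|w|^2)\E^{-\tilde h}\bigr)$ over $\DD$ vanishes, so that
\[
\int\bar w\,\mu(\D w)=-\int(1-|w|^2)\,\tilde h_w\,\mu(\D w).
\]
Insert this identity and its conjugate. Using $\sigma_2\wedge\gamma=\sigma_2\wedge\eta$, formula \eqref{eq:iotachi} and $\D\tau=\iota\sigma_2$, we obtain
\[
\D\omega=-\int(1-|w|^2)\bigl[\sigma_2\wedge\iota\chi+\iota\sigma_2\wedge\chi\bigr]\,\mu(\D w).
\]
The bracket is $\iota(\sigma_2\wedge\chi)=\iota\,\vol$. Hence $\D\omega=-\iota\Theta$.
\end{proof}

\subsection{Proofs of the exact laws}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For fixed $t>0$ consider
\[
\cA:=\E^{3(\sigma-H)}\,(p+\omega+\Theta)^{n-3}.
\]
By Lemma~\ref{lem:closed}, $\cA$ is equivariantly closed. We have $p\le1$, and $\mu(\DD)\le t$ because $\tilde h\ge0$ on $\DD$. The coefficients of $\beta$ and $\gamma$ grow at most polynomially. The factor $\E^{-3H}$ therefore provides the decay required in Lemma~\ref{lem:loc}.

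The part of degree four is
\[
\cA_4=\E^{-3H}\Bigl[\frac92\,p^{n-3}\sigma^2+(n-3)\,p^{n-4}(3\sigma\wedge\omega+\Theta)+\binom{n-3}2p^{n-5}\omega^2\Bigr].
\]
Directly from the definitions,
\[
\sigma^2=2\,\vol,\qquad\sigma\wedge\chi(w)=(1+|w|^2)\,\vol,\qquad\chi(w)\wedge\chi(w')=|w-w'|^2\,\vol .
\]
Since $3(1+|w|^2)+(1-|w|^2)=4+2|w|^2$, the bracket in $\cA_4$ is exactly the bracket in \eqref{eq:density}, multiplied by $\vol$. So the density of $A_n/(2\pi)$ at $t$ is
\[
\frac{6t^2}{\pi^2}\binom n3\int_{\CC^2}\cA_4 .
\]
At $b=c=0$ we have $H=t$ and $p=1-\E^{-t}$. By Lemma~\ref{lem:loc}, the density equals
\[
\frac{6t^2}{\pi^2}\binom n3\cdot\frac{\pi^2}{2t^2}\,\E^{-3t}(1-\E^{-t})^{n-3}
=3\binom n3\E^{-3t}(1-\E^{-t})^{n-3}.
\]
This is the density of the third largest of $n$ independent standard exponential variables.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:centred}]
Now $c=0$. Apply John's theorem to the points $\pm X_j$. It shows that an enclosing ellipse $\sqrt{2t}\,L(\overline\DD)$ is optimal if and only if there are $k\in\{2,3\}$ sample points $\sqrt{2t}\,Lu_j$ such that $(u_1^2,\ldots,u_k^2)$ is $1$-balanced. As in Proposition~\ref{prop:density}, these points are almost surely unique. As in Proposition~\ref{prop:BP}, the Jacobian is $(2t)^{k-1}$ times that of $\Lambda$, with the variable $\gamma$ omitted.

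For $k=2$ we have $u=\E^{\I\theta}(1,\pm\I)$ and $h(u_1)+h(u_2)=2H$. The map $\Lambda$ is complex linear in $(\delta+\I\dot\theta,\beta)$, with orthogonal columns of length $\sqrt2$, so its Jacobian is $4$. Summing over the sign and integrating over $\theta$, we obtain the contribution
\[
\binom n2\frac{8t}{\pi}\,\E^{-2H}p^{n-2}
\]
to the density of $(t,b)$.

For $k=3$, Lemma~\ref{lem:jac}(a) with $m=1$ shows that the Jacobian of $\Lambda$ is $|\Delta(u_1^2,u_2^2,u_3^2)|/2$. Squaring preserves the uniform measure on $\TT$. By Lemma~\ref{lem:jac}(b) and \eqref{eq:sums}, the contribution is
\[
\binom n3\frac{6t^2}{\pi^2}\,\E^{-3H}p^{n-3}\int_\DD\E^{-2t\re(a\bar b\zeta)}\,\D^2\zeta
=\binom n3\frac{12t}{\pi}\,\E^{-2H}p^{n-3}\int|w|^2\,\mu(\D w),
\]
where we substituted $\zeta=w^2$. The density of $(t,b)$ is therefore
\[
\frac{4t}\pi\binom n2\E^{-2H}\Bigl[2p^{n-2}+(n-2)\,p^{n-3}\int|w|^2\,\mu(\D w)\Bigr].
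\]

The rotation field is tangent to the plane $c=0$. Hence the restriction of
\begin{equation}\label{eq:formtwo}
\E^{2(\sigma-H)}(p+\omega+\Theta)^{n-2}
\end{equation}
to this plane is equivariantly closed. On the plane, $\sigma=\sigma_2$ and $\chi(w)=|w|^2\sigma_2$. So the part of degree two is $\E^{-2H}\sigma_2$ times the last bracket. By Lemma~\ref{lem:loc} with $m=1$ and $q_1=2t$, the variable $A_n^0/(2\pi)$ has density $2\binom n2\E^{-2t}(1-\E^{-t})^{n-2}$, as claimed.
\end{proof}

\begin{remark}
Daniels' identity comes from restricting the same form \eqref{eq:formtwo} to the other coordinate plane, $b=0$, which consists of the discs. In our coordinates, his joint density for the smallest enclosing circle (see \cite{dan} or \cite[(2.2)]{henze}) reads
\[
\frac{2t}\pi\binom n2\E^{-2H}\bigl[2p^{n-2}+(n-2)\,p^{n-3}\mu(\DD)\bigr].
\]
On this plane $\sigma=\chi(w)=\sigma_1$. Lemma~\ref{lem:loc} with $q_1=t$ gives the density $2\binom n2\E^{-2t}(1-\E^{-t})^{n-2}$ for $R_n^2/2$, which is \eqref{eq:daniels}.
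\end{remark}

\section{The Gumbel case}\label{sec:gumbel}

\subsection{A sequence of Poisson functionals}

Let $N$ be a Poisson process on $\RR\times\TT$ with intensity measure $\E^{-s}\,\D s\,\D\theta/(2\pi)$. We refer to the two coordinates of a point as its height and its direction. For $m\ge1$ put
\[
G_m(z):=\sup_{(s,u)\in N}\bigl(s-P_z(u)\bigr),\qquad\Phi_m:=\inf_{z\in\CC^m}G_m(z).
\]
Thus $\Phi_m$ is the least mean value of a trigonometric polynomial of degree at most $m$ that lies above all points of $N$. The planar limit functional of Henze and Klatt \cite{hk} is $\Phi_1$. For $m=1$, the next lemma is contained in \cite[Lemma~3.1]{henze}.

\begin{lemma}\label{lem:basis}
Almost surely, $\Phi_m$ is finite and $G_m$ has a unique minimizer $Z$. Moreover, there is exactly one set of $2m+1$ points of $N$ whose directions are $m$-balanced and whose interpolating polynomial $t+P_z$ has no point of $N$ strictly above it. For this set, $(t,z)=(\Phi_m,Z)$.
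\end{lemma}

\begin{proof}
Let $u\in\cQ_{m,2m+1}$ and $z\ne0$. The numbers $P_z(u_j)$ have weighted mean zero, and they do not all vanish by Lemma~\ref{lem:jac}(a). By homogeneity and compactness,
\begin{equation}\label{eq:coercive}
\max_j\bigl(-P_z(u_j)\bigr)\ge C(u)\,|z|\qquad\text{with }C(u)>0.
\end{equation}

Only finitely many points of $N$ lie above any given level, so $G_m$ is locally a maximum of finitely many affine functions. Since $\cQ_{m,2m+1}$ is open and nonempty, some $2m+1$ points of $N$ have balanced directions. By \eqref{eq:coercive}, $G_m$ tends to infinity with $|z|$ and attains its minimum.

At a minimizer, zero lies in the convex hull of the gradients of the active affine functions. By Carath\'eodory's theorem, some $k\le2m+1$ active points have $m$-balanced directions. If $k\le2m$, Lemma~\ref{lem:quad} gives $k>m$ and $e_m(u)=0$. Almost surely no tuple of directions of $N$ has this property. So $k=2m+1$, and a set as in the statement exists.

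For any such set and any $z'\ne z$, inequality \eqref{eq:coercive} gives $G_m(z')>t=G_m(z)$. Thus $z$ is the unique minimizer. Finally, the set is unique because almost surely no $2m+2$ points of $N$ lie on the graph of one trigonometric polynomial of degree at most $m$.
\end{proof}

The intensity measure of the region above the graph of $t+P_z$ is $\E^{-t}\psi(z)$, where
\[
\psi(z):=\frac1{2\pi}\int_0^{2\pi}\exp\bigl(-P_z(\E^{\I\theta})\bigr)\,\D\theta .
\]

\begin{theorem}\label{thm:poisson}
For every $m\ge1$, the variable $\Phi_m$ is distributed as the $(m+1)$th largest height in $N$:
\begin{equation}\label{eq:poissonlaw}
\PP(\Phi_m\le t)=\exp(-\E^{-t})\sum_{j=0}^m\frac{\E^{-jt}}{j!},\qquad t\in\RR.
\end{equation}
More precisely, $\E^{-\Phi_m}$ and $\E^{-\Phi_m}(\psi(Z)-1)$ are independent gamma variables with unit scale and shape parameters $m+1$ and $m$.
\end{theorem}

For $m=1$, these statements were deduced from Daniels' formulas in \cite{hk} and \cite[Proposition~2.5]{henze}.

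\begin{proof}
We apply the multivariate Mecke equation \cite[Theorem~4.4]{lp} to the set in Lemma~\ref{lem:basis} and substitute $s_j=t+P_z(u_j)$. By Lemma~\ref{lem:jac} and \eqref{eq:sums}, the pair $(\Phi_m,Z)$ has the density
\begin{equation}\label{eq:poissondensity}
(2\pi)^{-2m}\,\E^{-(2m+1)t}\exp\bigl(-\E^{-t}\psi(z)\bigr)\,V(z),
\end{equation}
where
\[
V(z):=\frac1{m!}\int_{\DD^m}|\Delta(\zeta)|^2\exp\Bigl(-\sum_{l=1}^mP_z(\zeta_l)\Bigr)\,\D^{2m}\zeta .
\]

We use Section~\ref{sec:loc} with $q_l=l$. Abbreviate $P=P_z(w)$, and in this proof put
\[
\eta:=\sum_{l=1}^mw^{l-1}\,\D z_l,\qquad\omega:=\int_\DD\E^{-P}\,\frac\I2\,\eta\wedge\bar\eta\;\D^2w .
\]
The wedge product of the forms $\eta$ at $w=\zeta_1,\ldots,\zeta_m$ is $\Delta(\zeta)\,\D z_1\wedge\cdots\wedge\D z_m$. Hence $\omega^m/m!$ is $V$ times the Lebesgue volume form.

Since $2\,\D P=w\eta+\bar w\bar\eta$, we have $\D P\wedge\eta\wedge\bar\eta=0$, and so $\D\omega=0$. Furthermore, $\iota\eta=-4\I\,\partial_wP$ and $\partial_{\bar w}\eta=0$. By the divergence theorem,
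\begin{align*}
\iota\omega&=-2\int_\DD\bigl[\partial_w(\E^{-P}\bar\eta)+\partial_{\bar w}(\E^{-P}\eta)\bigr]\,\D^2w\\
&=-\int_0^{2\pi}\E^{-P}(w\eta+\bar w\bar\eta)\Big|_{w=\E^{\I\theta}}\,\D\theta=4\pi\,\D\psi .
\end{align*}
Thus $\exp\{y(\omega/(4\pi)-\psi)\}$ is equivariantly closed for every $y>0$.

The coefficients of $\omega$ grow at most exponentially in $|z|$. On the other hand, $\E^{-P}\ge\min(P,0)^2/2$, so homogeneity and compactness give $\psi(z)\ge C|z|^2$ for some $C>0$. Lemma~\ref{lem:loc} therefore applies. As $\psi(0)=1$, it yields
\begin{equation}\label{eq:laplace}
\int_{\CC^m}\E^{-y\psi(z)}V(z)\,\D^{2m}z=\frac{(2\pi)^{2m}}{m!}\,y^{-m}\E^{-y}.
\end{equation}
With $y=\E^{-t}$, we see from \eqref{eq:poissondensity} that $\Phi_m$ has density $\E^{-(m+1)t}\exp(-\E^{-t})/m!$. This proves \eqref{eq:poissonlaw}. Replacing $y$ by $(1+r)y$ in \eqref{eq:laplace} shows that, given $\Phi_m$, the variable $\E^{-\Phi_m}(\psi(Z)-1)$ has Laplace transform $(1+r)^{-m}$, $r\ge0$.
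\end{proof}

\subsection{Limit laws for spherically symmetric samples}

Let $X_j=\rho_jU_j$ be i.i.d.\ and absolutely continuous, where $U_j$ is uniform on $\TT$ and independent of $\rho_j=|X_j|$. Suppose that there are $a_n,b_n>0$ with
\begin{equation}\label{eq:gumbel}
n\,\PP(\rho_1>a_n+b_nt)\to\E^{-t},\qquad t\in\RR.
\end{equation}
This implies $b_n/a_n\to0$; see \cite[(3.2)]{hk}. Besides $A_n$ we consider
\[
R_{n,m}:=\inf_{z\in\CC^m}\max_{1\le j\le n}\bigl(\rho_j-P_z(U_j)\bigr)\in[-\infty,\infty).
\]
This is the least mean radius $r_0$ of a polar curve $r=r_0+P_z(\E^{\I\theta})$ that lies beyond every sample point in its direction.

\begin{theorem}\label{thm:gumbel}
For spherically symmetric planar samples satisfying \eqref{eq:gumbel}, we have $(R_{n,m}-a_n)/b_n\vertk\Phi_m$ for each fixed $m\ge1$, and
\[
\lim_{n\to\infty}\PP\left(\frac{\sqrt{A_n/\pi}-a_n}{b_n}\le t\right)
=\exp(-\E^{-t})\Bigl(1+\E^{-t}+\frac{\E^{-2t}}2\Bigr),\qquad t\in\RR.
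\]
\end{theorem}

\begin{proof}
Put $s_{n,j}:=(M_{n,j}-a_n)/b_n$, and let $s_1>s_2>\cdots$ be the heights of $N$. By \eqref{eq:gumbel}, $(s_{n,1},\ldots,s_{n,j})\vertk(s_1,\ldots,s_j)$ for every $j$; see \cite[Section~4.2]{ekm}. By Skorokhod's representation theorem, we may assume that almost surely $s_{n,j}\to s_j$ for all $j$.

The directions are independent of the radii. We may therefore use one independent sequence of uniform directions $u_j$ for all the samples and for $N$. With $\varepsilon:=b_n/a_n$, the sample divided by $a_n$ then consists of the points
\[
x_j=(1+\varepsilon s_{n,j})\,u_j,\qquad1\le j\le n.
\]
We argue for a fixed realization. Let $I$ be the index set from Lemma~\ref{lem:basis}, and let $\lambda_j$, $j\in I$, be its balancing weights. Then $\sum_{j\in I}\lambda_js_j=\Phi_m$. For large $n$,
\[
\sum_{j\in I}\lambda_js_{n,j}\le\frac{R_{n,m}-a_n}{b_n}\le\max_{j\le n}\bigl(s_{n,j}-P_Z(u_j)\bigr).
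\]
Both bounds converge to $\Phi_m$. For the upper bound, this uses that $s_{n,j}$ decreases in $j$ and that $s_j\to-\infty$. The first assertion follows.

Now let $m=2$. A probability measure on the unit disc has covariance determinant at most $1/4$. By affine equivariance, an ellipse carrying a probability measure with covariance matrix $C$ has area at least $2\pi\sqrt{\det C}$. Apply this to the weights $\lambda_j$ at the points $x_j$, $j\in I$. Their mean $x_*$ is $O(\varepsilon)$, and so is $\sum\lambda_jx_j^2$. Hence
\[
4\det C=\Bigl(\sum_{j\in I}\lambda_j|x_j-x_*|^2\Bigr)^2-\Bigl|\sum_{j\in I}\lambda_j(x_j-x_*)^2\Bigr|^2
=\bigl(1+2\varepsilon\Phi_2+o(\varepsilon)\bigr)^2 .
\]
It follows that $A_n/(\pi a_n^2)\ge1+2\varepsilon\Phi_2+o(\varepsilon)$.

For the reverse inequality, fix $y>\Phi_2$. For large $n$, the set
\[
\{x\in\CC:\ |x|^2\le1+2\varepsilon(y+P_Z(x))\}
\]
is an ellipse of area $\pi(1+2\varepsilon y+O(\varepsilon^2))$. For each fixed $j$ it eventually contains $x_j$, because $s_j<y+P_Z(u_j)$. It also contains the centred disc of radius $1-K\varepsilon$, where $K:=2(|y|+|Z_1|+|Z_2|)$. Choose $j_0$ with $s_{j_0}<-K$. For large $n$, all $x_j$ with $j\ge j_0$ lie in that disc, so the ellipse contains every $x_j$.

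Letting $y\downarrow\Phi_2$, we conclude that $A_n/(\pi a_n^2)=1+2\varepsilon\Phi_2+o(\varepsilon)$. Thus $(\sqrt{A_n/\pi}-a_n)/b_n\to\Phi_2$ almost surely in this coupling, and Theorem~\ref{thm:poisson} identifies the limit law.
\end{proof}

\begin{remark}
An affine map multiplies $A_n$ by the modulus of its determinant. The limit law for $A_n$ therefore carries over to all planar elliptically symmetric densities whose radial part satisfies \eqref{eq:gumbel}.
\end{remark}

\section{Open problems and further directions}\label{sec:open}

\noindent\textit{(1) Finite samples and higher degree.}
Theorem~\ref{thm:poisson} holds for every $m$, but finite-sample counterparts are known only for $m=1$ and $m=2$. Is there a natural family of planar sets for which the least area needed to enclose a standard normal sample is distributed exactly as $\pi M_{n,4}^2$?

\medskip
\noindent\textit{(2) A pathwise explanation.}
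Localization evaluates an integral, but it does not produce a coupling. It would be interesting to find an explicit transformation of planar $n$-point configurations that preserves the Gaussian measure and turns $A_n$ into $\pi M_{n,3}^2$.

\medskip
\noindent\textit{(3) Other distributions and dimensions.}
Normality enters our argument through the fact that the logarithm of the density is a trigonometric polynomial of degree at most two along every ellipse. We do not know whether \eqref{eq:main} characterizes the normal laws among spherically symmetric planar distributions. The argument is also confined to the plane, and it does not determine the law of the volume of the L\"owner ellipsoid in dimensions $d\ge3$.

\end{document}
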